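# Averaging Trees or Averaging Objectives: Sharp Limits of Ensembles in Fréchet Regression

Claude

*Autonomous unpublished manuscript*

***Abstract*—Random forests extend to responses in a metric space in two ways: one can take the Fréchet mean of the tree predictions, or average the objective functions of the trees and minimize once. The two constructions coincide in Euclidean space, and the second is known to converge faster than a single tree. This paper shows that the first in general does not, and determines the best that any use of tree predictions can achieve. We construct a bounded Hadamard space in which the Fréchet mean of any number of trees, however they are grown, cannot beat the single-tree rate $n^{-2/(p+2)}$, provided that no leaf holds exactly one observation. In the same space, the minimax risk over all rules for combining $M$ such trees, grown from metric information and with at most $k$ observations per leaf, has exact order $n^{-2s/(2s+p)}+(nM)^{-2/(p+2)}+k^{-1}$ at smoothness $s\in(1,2]$. Thus no rule improves on selecting one well-placed tree. Averaging predictions does give the full ensemble benefit on each fixed smooth Hadamard manifold. It fails uniformly over surfaces of bounded curvature, and in large phylogenetic tree spaces no rule can combine the means of small leaves into an accurate estimate.**

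***Index Terms*—Ensemble learning, Fréchet regression, Hadamard space, minimax lower bound, Mondrian forest, phylogenetic tree space.**

## I. Introduction

Fréchet regression [1] estimates the conditional Fréchet mean of a response in a metric space, such as a covariance matrix, a distribution or a phylogenetic tree. Random forests [2] are a natural tool for this task, and for real responses their advantage over trees can be quantified. With $p$ covariates and $n$ observations, a purely random tree does not improve on the squared error $n^{-2/(p+2)}$ when the regression function is smoother than Lipschitz. Averaging trees cancels their first-order biases [3]. In this way Mondrian forests [4] attain the minimax rate $n^{-2s/(2s+p)}$ [5] away from the boundary, for smoothness $s\le2$; see also [6], [7].

In a metric space, averaging can mean two things. Capitaine et al. [8] take the Fréchet mean of the tree predictions. Qiu, Yu and Zhu [9] and Bulté and Sørensen [10] average the objective functions of the trees. Building on [12], Qiu, Yao and Yu [11] proved that Mondrian forests of the second kind keep the Euclidean advantage over trees. They also considered the first kind, noted that the Euclidean argument does not carry over, and set it aside. Schötz [13] has since obtained variance bounds for weighted Fréchet means without entropy conditions, which again concern the second kind.

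Most ensemble methods, including bagging, stacking and divide-and-conquer, combine predictions. This leaves two questions.

(1) Does the Fréchet mean of many trees converge faster than one tree?

(2) If not, can another way of growing the trees or combining their predictions restore the benefit?

We answer both in Hadamard spaces, where Fréchet means are unique and Jensen's inequality holds. The answer to the first is no in general, for every splitting rule and every number of trees (Theorem 1). For the second we find the exact minimax rate over all combination rules, as a function of the sample size, the number of trees and the leaf size (Theorem 2). Both theorems exclude leaves with a single observation. This restriction is necessary, because for such leaves averaging predictions is the same as averaging objectives. The choice made in [9], [11] is therefore a statistical necessity and not only a convenience for proofs.

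We then examine the role of the geometry. On a fixed smooth Hadamard manifold, averaging Mondrian predictions is minimax optimal (Theorem 3). Bounds on dimension, diameter and curvature do not suffice for this (Theorem 4). The obstruction to all combination rules also occurs in phylogenetic tree space (Theorem 5).

The closest earlier ideas come from Euclidean M-estimation. Athey, Tibshirani and Wager [14] motivate forest weights by remarking that averaging the solutions of noisy estimating equations does not remove their bias. Without covariates, averaging local minimizers works when the Hessian is Lipschitz [15] and can fail without such control [16]. One-round protocols also obey lower bounds when their messages are short [17]. Pennec [18] computes the bias of empirical Fréchet means on manifolds. To our knowledge, no earlier lower bound covers forests with arbitrary splits and arbitrary rules that receive the leaf means exactly.

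Section II defines the estimators. Section III gives the main results, Section IV treats particular geometries, and Section V concludes. The proofs are in the Appendices.

*Notation:* $\|\cdot\|$ is the Euclidean or Frobenius norm, $\delta_y$ is a point mass, and $[D]=\{1,\dots,D\}$. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $p$, $s$, the constant $\Lambda$ below, and a bound on the diameter of the response space. We write $a\asymp b$ if $cb\le a\le Cb$.

## II. Motivation and Method

### A. Fréchet regression

Let $(\Omega,d)$ be a separable Hadamard space, that is, a complete CAT(0) space, with diameter $\Delta<\infty$ and a base point $o$. The Fréchet mean of a probability measure $P$ is
$$b(P)=\operatorname*{argmin}_{\omega\in\Omega}\int d^2(y,\omega)\,P(\mathrm dy).$$
We use three known facts.

**(F1)** The mean exists, is unique, and lies in every closed convex set that carries $P$ [19, Props. 4.3 and 6.1].

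**(F2)** $d(b(P),b(P'))\le W_1(P,P')$, where $W_1$ is the 1-Wasserstein distance [19, Thm. 6.3].

**(F3)** If $Y_i\sim P_i$ are independent and $w$ is a probability vector, then [13, Thm. 3.1] gives
$$\mathbb E\,d^2\Big(b\big(\textstyle\sum_iw_i\delta_{Y_i}\big),\,b\big(\sum_iw_iP_i\big)\Big)\le\Delta^2\|w\|^2 .$$

We observe $n$ independent copies of $(X,Y)\in[0,1]^p\times\Omega$. Let $P_x$ be the law of $Y$ given $X=x$. The target is $m_\oplus(x)=b(P_x)$. Fix $s\in(1,2]$ and a constant $\Lambda$ that is sufficiently large in terms of $p$. The class $\mathcal P_s(\Omega)$ consists of the models satisfying the following assumptions.

**(A1)** $X$ has a $\Lambda$-Lipschitz density $f_X\ge1/\Lambda$.

**(A2)** $P_x$ has a density $\rho(y|x)$ with respect to a probability measure $\mu$. For some function $\ell$ with $\int\ell^2\,\mathrm d\mu\le\Lambda^2$, its gradient in $x$ satisfies
$$\|\nabla\rho(y|x)\|\le\ell(y),\qquad\|\nabla\rho(y|x)-\nabla\rho(y|x')\|\le\ell(y)\|x-x'\|^{s-1}.$$

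These are the higher-order smoothness conditions (B4′) of [11]. As there, we avoid boundary effects by measuring the error on an interior cube:
$$\mathcal R(\hat m)=\mathbb E\int_Bd^2(\hat m(x),m_\oplus(x))\,\mathrm dx,\qquad B=[1/4,3/4]^p .$$

### B. Fréchet trees

A *tree* is a finite measurable partition of $[0,1]^p$ into leaves, together with pairwise disjoint sets $S\subset[n]$, one for each leaf. Its prediction $T(x)$ on a leaf is
$$b(S):=b\Big(|S|^{-1}\sum_{i\in S}\delta_{Y_i}\Big),\qquad b(\emptyset):=o .$$
This definition allows leaves of any shape, subsampling and sample splitting. A tree is *proper* if none of its sets has exactly one element.

A *Mondrian tree* draws its partition from the Mondrian process with lifetime $\lambda$, independently of the data, and assigns $S=\{i:X_i\in L\}$ to the leaf $L$. By [4, Props. 1 and 2], it has $(1+\lambda)^p$ leaves on average, and the leaf containing $x$ is distributed as
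$$\prod_{l=1}^p\big[(x_l-E_l/\lambda)\vee0,\ (x_l+E_l'/\lambda)\wedge1\big],\tag{1}$$
where the $E_l,E'_l$ are independent standard exponential variables.

### C. Two Fréchet forests

Given trees $T_1,\dots,T_M$, let $S_j(x)$ be the set attached to the leaf of $T_j$ that contains $x$. The *prediction forest* [8] and the *objective forest* [9], [11] are
$$\hat m^{\rm pred}(x)=b\Big(\sum_{j=1}^M\pi_j\delta_{T_j(x)}\Big),\qquad
\hat m^{\rm obj}(x)=\operatorname*{argmin}_{\omega\in\Omega}\sum_{i=1}^n\alpha_i(x)\,d^2(Y_i,\omega).$$
Here $\pi$ is a probability vector, uniform unless stated otherwise, and
$$\alpha_i(x)=\frac1M\sum_{j=1}^M\frac{\mathbb 1\{i\in S_j(x)\}}{|S_j(x)|\vee1}.$$
If all $\alpha_i(x)$ vanish, the objective forest returns $o$. By (F2), the risk of a prediction forest with fixed weights is at most the weighted average of the risks of its trees. The issue is whether it is of smaller order.

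Our benchmark is the following form of [11, Thm. 3]. With (F3), it needs no entropy condition.

**Proposition 1.** *For $M$ independent Mondrian trees with $\lambda\ge1$ and every model in $\mathcal P_s(\Omega)$,*
$$\mathcal R(\hat m^{\rm obj})\le C\Big(\frac{\lambda^p}n+\frac1{\lambda^{2s}}+\frac1{\lambda^2M}\Big).\tag{2}$$
*In particular, $\lambda\asymp n^{1/(2s+p)}$ and $M\ge n^{2(s-1)/(2s+p)}$ give the rate $n^{-2s/(2s+p)}$.*

### D. General ensembles of predictions

A general method has two stages.

1. From the data and an independent random seed, it computes a record $W$ that includes the partitions and index sets of its trees. We require $W$ to be *intrinsic*: it does not change when an isometry of $\Omega$ fixing $o$ is applied to all responses.
2. It returns an arbitrary measurable function of $x$, of $W$, and of the predictions of all leaves of all trees.

The record may contain the covariates and all distances among the responses and the Fréchet means of their subsets. It therefore allows splitting by Fréchet variance [8], [9] or by medoids [10], out-of-bag errors, and stacking weights that depend on $x$. The second stage may use full knowledge of $\Omega$ and may extrapolate beyond the convex hull of the predictions.

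We write $\mathcal E(M,k)$ for the class of such methods that use at most $M$ proper trees with at most $k$ observations per leaf.

## III. Limits of Ensembles of Predictions

### A. The Fréchet mean of the trees

**Theorem 1.** *For each $p$ there is a bounded separable Hadamard space $\Omega_p$ with the following property. For every $n\ge2$ there is a model in $\mathcal P_s(\Omega_p)$, with $X$ uniform and $\rho(y|x)$ affine in each coordinate of $x$, such that with probability at least $1-1/n$,*
$$\int_Bd^2\big(\hat m^{\rm pred}(x),m_\oplus(x)\big)\,\mathrm dx\ \ge\ c\,n^{-2/(p+2)}$$
*simultaneously for all $M$, all proper trees $T_1,\dots,T_M$ and all weights $\pi$.*

Since the bound is simultaneous, it holds even if an oracle that knows $m_\oplus$ chooses the trees and their weights. On the same model, Proposition 1 gives the objective forest the rate $n^{-4/(p+4)}$.

The mechanism is as follows. Although the conditional law is a polynomial in $x$, the regression function has about $\varepsilon^{-p}$ bumps of height of order $\varepsilon$, each pointing in its own direction. A leaf mean has a component in one of these directions only if the leaf has more than $\varepsilon^{-2}$ observations, and then in at most one direction. So a tree detects at most $n\varepsilon^2$ bumps. When $\varepsilon$ is a small multiple of $n^{-1/(p+2)}$, most bumps are missed by most trees, and averaging flattens them.

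### B. Arbitrary combination rules

**Theorem 2.** *For all $n\ge2$, $M\ge1$ and $k\ge2$,*
$$\inf_{\hat m\in\mathcal E(M,k)}\ \sup_{\mathcal P_s(\Omega_p)}\mathcal R(\hat m)\ \asymp\ n^{-\frac{2s}{2s+p}}+(nM)^{-\frac2{p+2}}+\frac1k .\tag{3}$$
*The upper bound holds in every bounded separable Hadamard space. It is attained by shifted grids, with the rule that reports at $x$ the prediction of the one leaf whose center is closest to $x$.*

Theorem 2 has three consequences for the worst case.

- *Combining is no better than selecting.* The optimal rule uses one tree at each point. Taking $M=1$ and $k=n$ also shows that Theorem 1 is sharp.
- *The variance of a leaf cannot be averaged away.* The term $1/k$ remains for every $M$ and $n$.
- *The bias of a tree is expensive to remove.* With $M=n^{o(1)}$ trees, the exponent is that of one tree. The minimax rate requires $M\ge c\,n^{p(s-1)/(2s+p)}$, the power $p/2$ of the number that suffices in Proposition 1.

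**Remark 1.** Properness cannot be dropped. Let each nonempty Mondrian leaf keep one of its observations, chosen uniformly at random. The prediction forest then satisfies (2) with an extra term $C/M$ (Appendix A). With enough trees, leaves of size one thus give the minimax rate. With leaves of size two, (3) shows that no method is uniformly consistent.

**Remark 2.** The last two terms of (3) are due to the geometry and to the use of predictions. If leaf objectives may be combined, then $M=1$ and $k=2$ already give the minimax rate (Appendix D). In a Hilbert space the same is true of leaf means, which determine the objectives up to constants.

## IV. The Role of the Geometry

*a) Smooth manifolds:* The next result gives a positive answer to question (1) for spaces such as hyperbolic space and the positive-definite matrices with the affine-invariant metric.

**Theorem 3.** *Let $\Omega$ be a compact convex subset of a smooth Hadamard manifold. For $\lambda\ge1$, the prediction forest of $M$ independent Mondrian trees satisfies (2) on $\mathcal P_s(\Omega)$, with a constant that also depends on $\Omega$.*

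*b) Surfaces of bounded curvature:* The constant in Theorem 3 involves third derivatives of the squared distance. It cannot be bounded in terms of dimension, diameter and curvature.

**Theorem 4.** *There is an absolute constant $r_0$ with the following property. For every $\lambda>0$ there is a smooth Hadamard surface with curvature in $[-1,0]$, and a closed ball $\Omega$ of radius $r_0$ about a point $o$ in it, such that the prediction forest of $M$ independent Mondrian trees satisfies*
$$\sup_{\mathcal P_s(\Omega)}\mathcal R(\hat m^{\rm pred})\ \ge\ c\min\Big\{1,\ \frac1{\lambda^2}+\frac{\lambda^p}n\Big\}\ \ge\ c\,n^{-2/(p+2)}$$
*for all $n$ and $M$.*

The middle expression is also the upper bound for one Mondrian tree, by (2) with $M=1$. The balls in Theorem 4 are uniformly bi-Lipschitz to a Euclidean disc, so they satisfy the entropy condition of [11] with a uniform constant. The loss of the ensemble benefit therefore requires neither singularities nor high dimension.

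*c) Phylogenetic trees:* The term $1/k$ in (3) also appears in the tree space of Billera, Holmes and Vogtmann [20].

**Theorem 5.** *There is an absolute constant $C_0$ with the following property. Let $n,k\ge2$, and let $\Omega$ be the closed ball of radius 2 about the star tree $o$ in the space of rooted phylogenetic trees on at least $C_0k\log n$ taxa. There are two models, with $X$ uniform and $Y$ independent of $X$, such that for every $M$, every method in $\mathcal E(M,k)$ has risk at least $c/k$ under one of them.*

In these models the Fréchet mean of the whole sample has risk $O(1/n)$ by (F3). The proof couples the models so that, with probability at least $1/2$, the Fréchet means of all subsamples of sizes $2,\dots,k$ coincide. It therefore applies equally to subsample bagging and to divide-and-conquer.

## V. Discussion

In Euclidean space a leaf mean carries all the information in the leaf objective. In a curved space it does not, and (3) measures the worst-case cost of discarding the rest. Forests intended for general metric spaces should therefore retain their weights or objectives. Averaging predictions is justified when the squared distance has controlled third derivatives.

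Our lower bounds are minimax statements, with models that depend on $n$ or $\lambda$. The bounds for arbitrary combination rules also use spaces of growing dimension. We have not determined the exact rate of the best combination rule in a phylogenetic tree space with a fixed number of taxa.

## Appendix A: Proof of Proposition 1

Fix $x\in B$. Let $w$ be a nonnegative vector with sum at most one that depends only on $x$, the covariates and the seed. Put
$$\Xi(w)=\|w\|^2+\Big\|\sum_iw_i(X_i-x)\Big\|^2+\Big(\sum_iw_i\|X_i-x\|^s\Big)^2 .$$

**Lemma 1.** *The following bounds hold conditionally on the covariates and the seed.*

*(i) If $\sum_iw_i=1$, then $\mathbb E\,d^2(b(\sum_iw_i\delta_{Y_i}),m_\oplus(x))\le C\,\Xi(w)$.*

*(ii) If $\varphi$ is vector-valued and $\|\varphi\|\le1$, then $\mathbb E\|\sum_iw_i(\varphi(Y_i)-\int\varphi\,\mathrm dP_x)\|^2\le C\,\Xi(w)$.*

*Proof.* By (A2) and Taylor's formula, the $L^1(\mu)$ norm of $\sum_iw_i(\rho(\cdot|X_i)-\rho(\cdot|x))$ is at most
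$$\Lambda\Big(\Big\|\sum_iw_i(X_i-x)\Big\|+\sum_iw_i\|X_i-x\|^s\Big).$$
Since $W_1$ is at most $\Delta$ times the total variation distance, (F2) and (F3) give (i). The bias–variance decomposition gives (ii). □

Let $L$ be a box with center $c_L$. We have $\int_L(z-c_L)f_X(z)\,\mathrm dz=\int_L(z-c_L)(f_X(z)-f_X(c_L))\,\mathrm dz$. By (A1), the mean $\bar X$ of $N$ independent draws from the law of $X$ given $X\in L$ therefore satisfies
$$\mathbb E\|\bar X-c_L\|^2\le C\big(\operatorname{diam}(L)^4+1/N\big).\tag{4}$$

Now let $L_j$ be the leaf of the $j$th Mondrian tree containing $x$, and let $v(x)=\mathbb E[1/(|S_1(x)|\vee1)]$. Note that $v(x)\ge\mathbb P(S_1(x)=\emptyset)$. A binomial variable $N$ with parameters $(n,\theta)$ has $\mathbb E[1/(N\vee1)]\le2/(n\theta)$. Integrating over each leaf and summing gives
$$\int_Bv(x)\,\mathrm dx\le2\Lambda(1+\lambda)^p/n .\tag{5}$$
By (1), $\mathbb E\operatorname{diam}(L_j)^q\le C\lambda^{-q}$ for $0<q\le4$. The vectors $c_{L_j}-x$ are independent, and the $l$th coordinate of their mean is
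$$\frac{e^{-\lambda x_l}-e^{-\lambda(1-x_l)}}{2\lambda}=O(\lambda^{-2}).$$
Hence their average has mean square at most $C(\lambda^{-4}+\lambda^{-2}M^{-1})$. By (4) and Jensen's inequality, this average differs from $\sum_i\alpha_i(X_i-x)$ by at most $C(\lambda^{-4}+v(x))$ in mean square. Jensen's inequality also bounds the expectations of the first and third terms of $\Xi(\alpha)$ by $v(x)$ and $C\lambda^{-2s}$. Thus
$$\mathbb E\,\Xi(\alpha)\le C\big(v(x)+\lambda^{-2s}+\lambda^{-2}M^{-1}\big).\tag{6}$$
Let $a=\sum_i\alpha_i$. Then $\mathbb E(1-a)\le v(x)$, so $\mathbb P(a<1/2)\le2v(x)$. When $a\ge1/2$, Lemma 1(i) applies to $\alpha/a$, and $\Xi(\alpha/a)\le4\Xi(\alpha)$. Combining this with (5) and (6) proves (2). □

For Remark 1, condition on the data and the partitions. The predictions at $x$ are then independent, with average law $\sum_i\alpha_i\delta_{Y_i}+(1-a)\delta_o$. By (F2) and (F3), their Fréchet mean is within $\Delta(M^{-1/2}+1-a)$ of the original objective forest in root mean square. This proves the remark.

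## Appendix B: Construction of $\Omega_p$

We use Reshetnyak's gluing theorem [21, Thms. II.11.1 and II.11.3]. It states that gluing CAT(0) spaces along isometric complete convex subsets gives a CAT(0) space, in which each piece is convex and keeps its metric. The distance between points of different pieces is the infimum, over the gluing set, of the sum of the two distances.

### A. Convex functions as squared distances

**Lemma 2.** *Let $\mathcal C\subset\mathbb R^N$ be the closed ball of radius $R$ about the origin. Let $g$ be smooth, with $I\preceq\nabla^2g\preceq3I$ and $|g|,\|\nabla g\|\le R_1$ on $\mathcal C$. Suppose that $H$ exceeds a threshold depending only on $R$ and $R_1$. Then some compact Hadamard space of diameter at most $8H$ contains $\mathcal C$ as a convex subset and has a point $y$ with*
$$d^2(y,\omega)=H^2+\|\omega\|^2+g(\omega)\qquad\text{for all }\omega\in\mathcal C .$$

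*Proof.* Write $f(\omega)^2$ for the right side, and regard $\mathcal C$ as a subset of $\mathbb R^N\times\{0\}\subset\mathbb R^{N+1}$. For $q\in\mathcal C$ define
$$a_q=\big(-\tfrac12\nabla g(q),\,h_q\big),\qquad h_q=\Big(H^2+g(q)-\langle\nabla g(q),q\rangle-\tfrac14\|\nabla g(q)\|^2\Big)^{1/2}.$$
Then $a_q=(0,H)+O(1)$, where the $O(1)$ terms in this proof depend only on $R$ and $R_1$. The gradient of $h_q^2$ is $-\nabla^2g(q)(q+\frac12\nabla g(q))=O(1)$. So $q\mapsto a_q$ is 2-Lipschitz for large $H$. For $\omega\in\mathcal C$, strong convexity gives
$$\|\omega-a_q\|^2=H^2+\|\omega\|^2+g(q)+\langle\nabla g(q),\omega-q\rangle\le f(\omega)^2-\tfrac12\|\omega-q\|^2 ,$$
and $\|\omega-a_\omega\|=f(\omega)$.

The function $\xi\mapsto\|\xi-a_\omega\|^2-\|\xi-a_q\|^2$ is affine. It is at least $\frac12\|\omega-q\|^2$ at $\xi=\omega$ and at least $-4\|\omega-q\|^2$ at $\xi=a_\omega$. Hence the points $\xi_\tau=(1-\tau)\omega+\tau a_\omega$ satisfy
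$$\|\xi_\tau-a_q\|\le\|\xi_\tau-a_\omega\|\qquad\text{for all }q\in\mathcal C,\ 0\le\tau\le1/9 .\tag{7}$$

Let $E\subset\mathbb R^{N+1}$ be the closed ball of radius $2H$ about the origin, let $y_0=(0,-8H/9)$, and set
$$K=\{\xi\in E:\ \|\xi-a_q\|\le\|\xi-y_0\|\text{ for all }q\in\mathcal C\}.$$
This set is compact and convex, being the intersection of $E$ with half-spaces. The difference $\|\xi_\tau-y_0\|-\|\xi_\tau-a_\omega\|$ is $-H/9+O(1)$ at $\tau=0$ and $H/9+O(1)$ at $\tau=1/9$. It therefore vanishes at some intermediate point $\xi^*$, and $\xi^*\in K$ by (7).

Glue a second copy of $E$ to $E$ along $K$, and let $y$ be the point $y_0$ of the second copy. For $\omega\in\mathcal C$ in the first copy,
$$d(y,\omega)=\min_{\xi\in K}\big(\|y_0-\xi\|+\|\xi-\omega\|\big)\ge\min_{\xi\in K}\big(\|a_\omega-\xi\|+\|\xi-\omega\|\big)\ge f(\omega).$$
The point $\xi^*$ gives equality. □

### B. The space

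Fix positive integers $Q,D$, and put $\varepsilon=1/(4Q)$ and $J=Q^p$. Divide $B$ into $J$ cubes of side $2\varepsilon$, with centers $x^1,\dots,x^J$. The *core* $\mathcal C$ is the closed ball of radius $\sqrt p+2$ about the origin of $\mathbb R^p\times\mathbb R^D\times\mathbb R^J$. Denote the coordinates of the last factor by $t_1,\dots,t_J$, and the corresponding unit vectors by $u_1,\dots,u_J$. The open balls $U_j$ of radius $\varepsilon$ about the points $c_j=(x^j,0,0)$ are disjoint and lie in $\mathcal C$.

Fix a smooth function $\phi:[0,\infty)\to[0,1]$ that equals 1 on $[0,1/4]$ and 0 on $[1,\infty)$. Let $\kappa=(6\|\phi'\|_\infty+4\|\phi''\|_\infty)^{-1}<1$, and define
$$\psi(\omega)=-\kappa\varepsilon\sum_{j=1}^Jt_j(\omega)\,\phi\big(\|\omega-c_j\|^2/\varepsilon^2\big).\tag{8}$$
The $j$th summand vanishes outside $U_j$. Differentiating twice shows that $\nabla^2\psi$ has operator norm at most 1, and consequently $|\psi|,\|\nabla\psi\|\le1$.

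Let $Z=\{(v,e_a,0):v\in\{0,1\}^p,\ a\in[D]\}$, where the $e_a$ are the unit vectors of $\mathbb R^D$. For $z\in Z$, apply Lemma 2 to $g(\omega)=2\|\omega-z\|^2-\|\omega\|^2+\psi(\omega)$. This gives a space $\mathcal X_z\supset\mathcal C$ and a point $y_z$ whose distance function $f_z=d(y_z,\cdot)$ satisfies
$$f_z(\omega)^2=H^2+2\|\omega-z\|^2+\psi(\omega)\qquad\text{on }\mathcal C.\tag{9}$$
We take $H$ to depend only on $p$, and so large that $0.9H\le f_z\le1.1H$ and $\|\nabla f_z\|\le0.6$ on $\mathcal C$.

For $\sigma\in\{\pm1\}^J$, let $R_\sigma$ be the isometry of $\mathcal C$ that multiplies each $t_j$ by $\sigma_j$. For each pair $(\sigma,z)$, glue a copy of $\mathcal X_z$ to $\mathcal C$ by the map $R_\sigma$. This gives a compact Hadamard space $\Omega_{Q,D}$. Each $R_\sigma$ extends to an isometry of it that permutes the copies. From now on, $y_z$ denotes the point in the copy with $\sigma=(1,\dots,1)$.

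Finally, $\Omega_p$ is obtained by gluing all the spaces $\Omega_{Q,D}$ at the origins of their cores. The common point is $o$. This is a separable Hadamard space of diameter at most $16H$. Each $R_\sigma$ extends by the identity to an isometry of $\Omega_p$ fixing $o$.

### C. Fréchet means in the space

For $\bar z$ in the convex hull of $Z$, let $\Phi(\bar z)$ be the minimizer of the strongly convex function $2\|\omega-\bar z\|^2+\psi(\omega)$ on $\mathbb R^{p+D+J}$.

**Lemma 3.**

*(i) If $\bar z$ lies in no $U_j$, then $\Phi(\bar z)=\bar z$.*

*(ii) If $\bar z\in U_j$, then $\Phi(\bar z)\in U_j$ and $t_l(\Phi(\bar z))=0$ for all $l\ne j$.*

*(iii) If $\|\bar z-c_j\|\le\varepsilon/4$, then $\Phi(\bar z)=\bar z+(\kappa\varepsilon/4)u_j$.*

*(iv) Let $P=\sum_zw_z\delta_{y_z}$ and $\bar z=\sum_zw_zz$. If all $w_z\le1/3$, or if $P$ is uniform on two points, then $b(P)=\Phi(\bar z)\in\mathcal C$.*

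*Proof.* In (i) and (iii), the gradient vanishes at the stated point.

For (ii), keep only the $j$th summand of (8). The resulting objective is strongly convex and even in each $t_l$ with $l\neq j$, so its minimizer has $t_l=0$. If this minimizer were outside $U_j$, the first-order condition would force it to equal $\bar z\in U_j$. So it lies in $U_j$, where the two objectives agree, and it equals $\Phi(\bar z)$.

For (iv), (F1) gives $b(P)\in\Omega_{Q,D}$. Suppose first that all $w_z\le1/3$. Let $\omega\in\Omega_{Q,D}$ be at distance $\tau>0$ from $\mathcal C$, with nearest point $\omega'\in\mathcal C$. For $q\in\mathcal C$, the projection inequality in CAT(0) spaces [19, Prop. 2.6] gives
$$d(\omega,q)\ge(\tau^2+\|q-\omega'\|^2)^{1/2}\ge0.8\tau+0.6\|q-\omega'\| .$$
If $y_z$ is not in the same copy as $\omega$, it follows that
$$d(y_z,\omega)=\min_{q\in\mathcal C}\big(f_z(q)+d(q,\omega)\big)\ge f_z(\omega')+0.8\tau,$$
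and so $d^2(y_z,\omega)\ge f_z(\omega')^2+1.44\tau H$. At most one $y_z$ is in the same copy as $\omega$, and for it the triangle inequality gives $d^2(y_z,\omega)\ge f_z(\omega')^2-2.2\tau H$. Since $\frac23\cdot1.44>\frac13\cdot2.2$, the Fréchet function is larger at $\omega$ than at $\omega'$. Thus $b(P)\in\mathcal C$. By (9), the Fréchet function on $\mathcal C$ is $2\|\omega-\bar z\|^2+\psi(\omega)$ plus a constant. Its minimizer is $\Phi(\bar z)$, which lies in $\mathcal C$ by (i) and (ii).

Now let $P$ be uniform on $y_z$ and $y_{z'}$. The $\mathbb R^D$ component of $\bar z$ has norm at least $2^{-1/2}>\varepsilon$, so $\psi$ vanishes near $\bar z$. By (9), $f_z$ and $f_{z'}$ have equal values and opposite gradients at $\bar z$. Distance functions in CAT(0) spaces are convex, so $\bar z$ minimizes $f_z+f_{z'}$ on $\mathcal C$. This minimum is $d(y_z,y_{z'})$. Hence $\bar z=\Phi(\bar z)$ is the midpoint of $y_z$ and $y_{z'}$, which is $b(P)$. □

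## Appendix C: Proof of Theorem 1

Given $Q$, take $D\ge\max\{n^3,64\varepsilon^{-2}\}$. Let $X$ be uniform. Given $X=x$, let $V\in\{0,1\}^p$ have independent coordinates with means $x_1,\dots,x_p$. Let $A$ be uniform on $[D]$ and independent of $(X,V)$, and put
$$Y=y_{(V,e_A,0)} .$$
With respect to the uniform law on $\{y_z:z\in Z\}$, the conditional density is $2^p\prod_lx_l^{v_l}(1-x_l)^{1-v_l}$. It does not depend on $Q$ or $D$, so the model belongs to $\mathcal P_s(\Omega_p)$.

**The regression function.** By Lemma 3(iv), $m_\oplus(x)=\Phi(\bar z(x))$, where $\bar z(x)=(x,D^{-1}\sum_ae_a,0)$. Let $G_j\subset B$ be the ball of radius $\varepsilon/8$ about $x^j$. These balls are disjoint, and each has volume $c/J$ for a constant $c$ depending only on $p$. Since $D^{-1/2}\le\varepsilon/8$, Lemma 3(iii) gives
$$m_\oplus(x)=\bar z(x)+(\kappa\varepsilon/4)\,u_j\qquad\text{for }x\in G_j .\tag{10}$$

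**The leaf means.** Let $\mathcal A$ be the event that $A_1,\dots,A_n$ are distinct. It has probability at least $1-1/n$. On $\mathcal A$, Lemma 3(iv) shows that every $S\subset[n]$ with $|S|\ge2$ has
$$b(S)=\Phi(\bar z_S),\qquad\bar z_S=|S|^{-1}\sum_{i\in S}(V_i,e_{A_i},0).$$
Say that $S$ *detects* $j$ if $\bar z_S\in U_j$. The empty set detects nothing. The following statements hold on $\mathcal A$ for all $S$ with $|S|\ne1$.

(a) We have $b(S)\in\mathcal C$ and $|t_j(b(S))|\le\varepsilon$. Moreover, $t_j(b(S))=0$ unless $S$ detects $j$. This follows from Lemma 3(i) and (ii).

(b) The set $S$ detects at most one index. It detects none if $|S|\le\varepsilon^{-2}$, because the $\mathbb R^D$ component of $\bar z_S$ has norm $|S|^{-1/2}$.

The sets of a tree are disjoint. By (b), a proper tree therefore detects at most $n\varepsilon^2$ indices.

**Conclusion.** Take $Q=\lceil(n/\kappa)^{1/(p+2)}\rceil$, so that $n\varepsilon^2\le\kappa J/16$. On $\mathcal A$, consider any proper trees and any weights $\pi$. Let $\theta_j$ be the total weight of the trees that detect $j$. Then $\sum_j\theta_j\le\kappa J/16$, so at least $J/2$ indices have $\theta_j\le\kappa/8$.

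All predictions lie in the flat convex set $\mathcal C$, so $\hat m^{\rm pred}(x)$ is their ordinary weighted average. For the indices just found, (a) gives $|t_j(\hat m^{\rm pred}(x))|\le\kappa\varepsilon/8$ for all $x$. By (10), the error is at least $\kappa\varepsilon/8$ throughout $G_j$. The integrated squared error is thus at least $c\varepsilon^2\ge c\,n^{-2/(p+2)}$. □

## Appendix D: Proof of Theorem 2

**Lower bound.** The space $\Omega_p$ contains a unit segment, and projecting onto it does not increase distances to its points. Taking responses at the two endpoints reduces the problem to real regression with binary responses. The classical bound [5] then gives the first term of (3).

For the other two terms we use Assouad's hypercube method (see [22]). Take the model of Appendix C with
$$Q=\min\big\{\lceil(nM)^{1/(p+2)}\rceil,\ \lceil\sqrt k\,\rceil\big\}.$$
For $\sigma\in\{\pm1\}^J$, the pairs $(X_i,R_\sigma Y_i)$ form a sample from a model in $\mathcal P_s(\Omega_p)$ whose regression function is $R_\sigma m_\oplus$. Run a method in $\mathcal E(M,k)$ on all these samples with the same seed, and call the results $\hat m_\sigma$.

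The record $W$, and hence the trees, do not depend on $\sigma$. The leaf predictions are $R_\sigma b(S)$. On $\mathcal A$, let $\mathcal D$ be the set of indices detected by at least one leaf. If $Q\ge\sqrt k$, then $\mathcal D$ is empty by (b). Otherwise $Q^{p+2}\ge nM$, and $|\mathcal D|\le Mn\varepsilon^2\le J/16$.

Let $j\notin\mathcal D$, and let $\sigma'$ differ from $\sigma$ only in coordinate $j$. By (a), all leaf predictions agree under $\sigma$ and $\sigma'$, so $\hat m_\sigma=\hat m_{\sigma'}$. By (10), the two regression functions are at distance $\kappa\varepsilon/2$ on $G_j$. Hence, on $\mathcal A$,
$$2^{-J}\sum_\sigma\int_Bd^2\big(\hat m_\sigma(x),R_\sigma m_\oplus(x)\big)\,\mathrm dx\ \ge\ \sum_{j\notin\mathcal D}\operatorname{vol}(G_j)\Big(\frac{\kappa\varepsilon}4\Big)^2\ \ge\ c\varepsilon^2 .$$
Taking expectations shows that some $\sigma$ has risk at least $c\varepsilon^2\ge c\max\{(nM)^{-2/(p+2)},1/k\}$.

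**Upper bound.** Put
$$\eta=\max\{n^{-s/(2s+p)},(nM)^{-1/(p+2)}\},\qquad h=(n\eta^2)^{-1/p},\qquad q=\lfloor M^{1/p}\rfloor .$$
Then $h\le n^{-1/(2s+p)}$, so $h^s\le\eta$. Also $h/q\le2(nM\eta^2)^{-1/p}\le2\eta$. We may assume $h\le1/8$, since otherwise $n$ is bounded and the bound $\Delta^2$ suffices.

Use the $q^p$ grids of mesh $h$ translated by the vectors in $(h/q)\{0,\dots,q-1\}^p$. Each cell keeps the first $k$ observations that fall in it, or all of them if there are fewer, and keeps none if there is only one. These trees are proper and do not depend on the responses.

For $x\in B$, select the cell $L$ whose center is closest to $x$. Its center is within $h/(2q)$ of $x$ in each coordinate, so $L\subset[0,1]^p$. Its set $S$ satisfies
$$\mathbb P(S=\emptyset)+\mathbb E\big[|S|^{-1}\mathbb 1\{S\neq\emptyset\}\big]\le\frac1k+\frac C{nh^p}.$$
Lemma 1(i) and (4) now give
$$\mathbb E\,d^2(b(S),m_\oplus(x))\le C\Big(\frac1k+\frac1{nh^p}+\frac{h^2}{q^2}+h^{2s}\Big)\le C\Big(\frac1k+\eta^2\Big).\qquad\square$$

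For Remark 2, take one grid of mesh $h=n^{-1/(2s+p)}$. Group the observations of each cell into leaves of size two, discarding at most one. Average the leaf objectives within each cell. Then combine the $2^p$ cells around $x$ with the multilinear weights that express $x$ as an average of their centers. One of these cells has no pair with probability at most $C/(nh^p)$. Lemma 1(i) and (4) give the risk bound $C(1/(nh^p)+h^{2s})$.

## Appendix E: Proof of Theorem 3

We linearize the leaf means, as is done for one-shot averaging in [15]. Fix $x\in B$, and write $\exp$ and $\log$ for the Riemannian exponential at $m_\oplus(x)$ and its inverse. Let $F_y(u)=\frac12d^2(y,\exp u)$. Its gradient at 0 is $-\log y$, and its Hessian $A_y$ at 0 satisfies $A_y\succeq I$. By smoothness and compactness, its derivatives up to order three are bounded uniformly over $y,m_\oplus(x)\in\Omega$ and $\|u\|\le\Delta$. Constants in this proof may depend on these bounds.

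For a law $P$ on $\Omega$, put
$$u_P=\log b(P),\qquad V_P=\int\log y\,P(\mathrm dy),\qquad A_P=\int A_y\,P(\mathrm dy).$$
By (F1), $b(P)$ is also the mean in the whole manifold, so $u_P$ is a critical point of $\int F_y\,\mathrm dP$. In particular $V_{P_x}=0$. The function $t\mapsto\int F_y(tu_P)\,\mathrm dP$ has derivative $-\langle V_P,u_P\rangle$ at 0, derivative 0 at 1, and second derivative at least $\|u_P\|^2$. Therefore
$$\|u_P\|\le\|V_P\|.\tag{11}$$
Taylor's formula for the gradient gives $\|A_Pu_P-V_P\|\le C\|u_P\|^2$. Write $A=A_{P_x}$ and $\zeta(P)=\|V_P\|+\|A_P-A\|$. Since $A\succeq I$, we obtain
$$\|u_P-A^{-1}V_P\|\le C\zeta(P)^2 .\tag{12}$$

Let $\zeta_j$ be the value of $\zeta$ at the empirical law of the responses in $S_j(x)$, with $\zeta_j=1$ if this set is empty. Apply (11) to the empirical law of the tree predictions, and then (12) to each nonempty leaf. This gives
$$d(\hat m^{\rm pred}(x),m_\oplus(x))\le\Big\|\frac1M\sum_j\log T_j(x)\Big\|\le\Big\|\sum_i\alpha_i\log Y_i\Big\|+\frac CM\sum_j\zeta_j^2 .$$
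By Lemma 1(ii), the first term on the right has mean square at most $C\,\mathbb E\,\Xi(\alpha)$.

For the second term, condition on the covariates and partitions. By (A2), a nonempty leaf has $\zeta_j\le C\operatorname{diam}(L_j)+\zeta_j'$, where $\zeta'_j$ is the sum of the norms of two averages of $|S_j(x)|$ independent, centered, bounded vectors. As $\zeta'_j$ is bounded, its conditional fourth moment is at most $C/|S_j(x)|$. Hence $\mathbb E\zeta_j^4\le C(\lambda^{-4}+v(x))$. Jensen's inequality, (5) and (6) complete the proof. □

## Appendix F: Proof of Theorem 4

### A. The surface

Let $\varepsilon=\min\{1,1/\lambda\}$, and let $H$ be a large absolute constant. For $|u|\le2$ define
$$f(u)=\big(H^2+2u^2-\varepsilon^2\cos(u/\varepsilon)\big)^{1/2}.$$
Uniformly in $\varepsilon$, we have $f=H+O(1/H)$, $f'=O(1/H)$ and $Hf''=2+\frac12\cos(u/\varepsilon)+O(H^{-2})$. Put
$$a=\sqrt{1-f'^2},\qquad\beta=\frac{f''}a-\frac1{2H},\qquad r_*=f-\frac{a-f/(2H)}\beta .$$
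For large $H$, these satisfy $0.9<H\beta<2.1$ and $0.4H<r_*<0.8H$. Extend $\beta$ and $r_*$ smoothly to the circle $\mathbb R/4\pi H\mathbb Z$, keeping these bounds.

Let $\Theta$ be a smooth convex function with $\Theta(t)=\max\{t,0\}$ for $|t|\ge H/10$ and $\Theta''=O(1/H)$. Consider the metric
$$\mathrm dr^2+G(r,u)^2\,\mathrm du^2,\qquad G(r,u)=\frac r{2H}+\beta(u)\,\Theta(r-r_*(u)).$$
For $r\le0.3H$ this is the Euclidean metric in polar coordinates, with angle $u/(2H)$. It therefore defines a smooth complete metric on the plane, in which $r$ is the distance to the pole $y_+$. Its curvature $-G_{rr}/G$ is nonpositive and $O(H^{-2})$, so it lies in $[-1,0]$. The curvature vanishes for $r\ge0.9H$.

Let $\gamma(u)=(f(u),u)$ for $|u|\le2$. Along this curve, $G=a$ and $G_r=f''/a$. So $\gamma$ has unit speed, and the radial component $f''-GG_r$ of its acceleration vanishes. The acceleration is also orthogonal to the velocity, which is not radial. Hence $\gamma$ is a geodesic.

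Extend $\gamma$ to a complete geodesic. The function $r$ is convex along it and critical at $u=0$, so $r\ge f(0)>0.95H$ on the whole line. A strip about the line is therefore flat. Take the half-plane bounded by $\gamma$ that contains $y_+$, and glue it to its mirror image along $\gamma$. The result is a smooth Hadamard surface with curvature in $[-1,0]$.

Let $y_-$ be the mirror image of $y_+$. Set $o=\gamma(0)$ and $r_0=2H$. We use three models, each with $X$ uniform.

### B. Bias

Let
$$P_x=\tfrac14\delta_{y_+}+\tfrac14\delta_{y_-}+\tfrac{1-x_1}2\,\delta_{\gamma(0)}+\tfrac{x_1}2\,\delta_{\gamma(1)} .$$
By symmetry and uniqueness, $m_\oplus(x)$ lies on $\gamma$. The Fréchet function is convex along $\gamma$, and for $|u|\le2$ it equals $\frac12f(u)^2+\frac12(u-x_1)^2$ plus a constant. Its critical point solves $3u+\frac\varepsilon2\sin(u/\varepsilon)=x_1$ and lies in $(-2,2)$. Thus
$$m_\oplus(x)=\gamma\big(\varepsilon\chi(x_1/\varepsilon)\big),$$
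where $\chi$ is the inverse of $t\mapsto3t+\frac12\sin t$. This function is Lipschitz, and $\chi(t)=t/3+\chi_0(t)$ with $\chi_0$ periodic and nonconstant.

Let $\lambda\ge1$. Since $P_x$ is affine in $x$, the responses in a leaf $L$, given the partition and their number, are independent with law $P_{c_L}$. By (F3), $\mathbb E\,d^2(T_j(x),m_\oplus(c_{L_j}))\le\Delta^2v(x)$. By (F2), the same bound holds for the squared distance from $\hat m^{\rm pred}(x)$ to the mean of the points $m_\oplus(c_{L_j})$. That mean is their ordinary average along $\gamma$. The triangle inequality, Jensen's inequality and (5) therefore give
$$\mathcal R(\hat m^{\rm pred})^{1/2}\ge\varepsilon\big\|\mathbb E\chi\big(c(x)/\varepsilon\big)-\chi(x_1/\varepsilon)\big\|_{L^2(B)}-C(\lambda^p/n)^{1/2},$$
where $c(x)$ is the first coordinate of the center of the leaf containing $x$.

In the notation of (1), let $\xi=(E_1'-E_1)/2$. Then $\mathbb E|c(x)/\varepsilon-x_1/\varepsilon-\xi|\le e^{-\lambda/4}$ for $x\in B$. Since $\mathbb E\xi=0$, the function inside the norm equals $\chi_1(x_1/\varepsilon)+O(e^{-\lambda/4})$, where
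$$\chi_1(t)=\mathbb E\chi_0(t+\xi)-\chi_0(t).$$
The function $\chi_1$ is continuous and periodic, and it does not depend on $\lambda$. It is negative at a maximum point of $\chi_0$, because $\xi$ has a positive density. Hence there is $\lambda_0\ge1$ such that
$$\mathcal R(\hat m^{\rm pred})^{1/2}\ge c/\lambda-C(\lambda^p/n)^{1/2}\qquad\text{for }\lambda\ge\lambda_0 .\tag{13}$$

### C. Variance and small lifetimes

Next let $Y$ be uniform on $\{\gamma(0),\gamma(1)\}$ and independent of $X$. Identify $\gamma$ with $\mathbb R$. The forest is then $\sum_i\alpha_iY_i$, and its mean squared error at $x$ is
$$e(x)=\tfrac14\,\mathbb E\Big[\big(1-\textstyle\sum_i\alpha_i\big)^2+\|\alpha\|^2\Big].$$
Let $U$ be the cube centered at $x$ with half-side $\lambda^{-1}\log(8p)$. By (1), the leaf of $x$ lies in $U$ with probability at least $3/4$, so $\mathbb E\sum_{i:X_i\notin U}\alpha_i\le1/4$. The Cauchy–Schwarz inequality gives
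$$\tfrac34\le\mathbb E\Big(1-\sum_i\alpha_i\Big)+\mathbb E\sum_{i:X_i\in U}\alpha_i\le2\sqrt{e(x)}\,\Big(1+\sqrt{n\operatorname{vol}(U)}\Big).$$
This model therefore has risk at least $c\min\{1,\lambda^p/n\}$. Together with (13), this proves the theorem for $\lambda\ge\lambda_0$.

For $\lambda<\lambda_0$, let $Y\in\{\gamma(0),\gamma(1)\}$ have conditional mean $1-(x_1-\frac12)^2$. With probability $e^{-p\lambda}$ a tree has no split, and its expected prediction is then $11/12$. The expected forest prediction is thus at most $1-e^{-p\lambda_0}/12$ everywhere. So the bias is bounded away from zero near $x_1=1/2$, and the risk is at least $c$. □

## Appendix G: Proof of Theorem 5

A *cluster* is a proper subset of the taxa with at least two elements. Two clusters are *compatible* if they are nested or disjoint. A phylogenetic tree is a nonnegative vector $\omega$, indexed by clusters, whose support is pairwise compatible. With the length metric induced by the Euclidean orthants, these vectors form a Hadamard space [20]. In particular $d(\omega,\omega')\ge\|\omega-\omega'\|$. The distances we need are special cases of those described in [23], and we derive them directly.

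Suppose that a tree $y$ has clusters $g_1,\dots,g_m$, and that $U_1,\dots,U_m$ are disjoint sets of clusters, each member of $U_l$ being incompatible with $g_l$. Consider the map that replaces the coordinates in $\{g_l\}\cup U_l$ by the single number $\omega_{g_l}-\|\omega_{U_l}\|$, for each $l$. On each orthant one of these two terms vanishes identically, so the map is 1-Lipschitz. It follows that
$$d^2(y,\omega)\ge\|y-\omega\|^2+2\sum_ly_{g_l}\|\omega_{U_l}\| .\tag{14}$$

### A. The two models

Put $q=\lceil2\log_2n\rceil$, $D=4096k$ and $\varepsilon=2/\sqrt D=1/(32\sqrt k)$. Let $I=([q]\times[D])\cup\{+,-\}$. For each $i\in I$ take two taxa $i^L,i^R$, and call the cluster $\{i^L,i^R\}$ the *cherry* $i$. This uses $O(k\log n)$ taxa. Cherries other than $+$ and $-$ are called *ordinary*. We write $e_g$ for the unit vector of a cluster $g$.

Identify a label $a\in[D]^q$ with the set $\{(l,a_l):l\in[q]\}\subset I$, and define
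$$z_a=q^{-1/2}\sum_{i\in a}e_i,\qquad g_a=\{i^L:i\notin a\cup\{+\}\},\qquad h_a=\{i^L:i\notin a\}.$$
The clusters $g_a$ and $h_a$ are nested. Among the cherries, $h_a$ is compatible exactly with those in $a$, and $g_a$ exactly with those in $a\cup\{+\}$. So the following are trees in $\Omega$:
$$y_a=z_a+2\varepsilon(e_++e_-),\qquad y_a'=z_a+3\varepsilon e_{g_a}+\varepsilon e_{h_a}.$$
Let $P$ be uniform on all the $y_a$ and $y'_a$. Let $R$ be the isometry that exchanges the taxa $+^L,+^R$ with $-^L,-^R$. The two models have responses $Y\sim P$ and $RY$.

### B. The population mean

Let $F$ be the Fréchet function of $P$, and let $\mathcal G$ be the set of all clusters $g_a$ and $h_a$. Write $\Sigma$ for the sum of $\omega$ over the ordinary cherries, and $\varrho_a=\varrho_a(\omega)$ for the norm of $\omega$ on the ordinary cherries outside $a$. Put $r_a=(\varrho_a^2+\omega_-^2)^{1/2}$.

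The cherry $-$ is incompatible with every member of $\mathcal G$. So (14) gives
$$d^2(y_a,\omega)\ge\|y_a-\omega\|^2+4\varepsilon\|\omega_{\mathcal G}\|,\qquad d^2(y'_a,\omega)\ge\|y'_a-\omega\|^2+6\varepsilon r_a+2\varepsilon\omega_+ .$$
Average these inequalities over $a$ and the two types of response, and use $3r_a\ge2\varrho_a+2\omega_-$. This gives
$$F(\omega)-F(o)\ge\|\omega\|^2-2\langle\mathbb EY,\omega\rangle+2\varepsilon\|\omega_{\mathcal G}\|+2\varepsilon\,\mathbb E\varrho_a+2\varepsilon\omega_-+\varepsilon\omega_+,$$
where $\mathbb EY$ is the coordinatewise mean. The Cauchy–Schwarz inequality gives
$$2\langle\mathbb EY,\omega\rangle\le\frac{2\Sigma}{D\sqrt q}+2\varepsilon(\omega_++\omega_-)+\sqrt{10}\,\varepsilon D^{-q/2}\|\omega_{\mathcal G}\|$$
and
$$2\varepsilon\,\mathbb E\varrho_a\ge\frac{2\varepsilon(1-1/D)\Sigma}{\sqrt{qD}}\ge\frac{2\Sigma}{D\sqrt q}.$$
Therefore $F(\omega)-F(o)\ge\|\omega\|^2-\varepsilon\omega_+\ge-\varepsilon^2/4$.

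At $\omega^*=\frac\varepsilon2e_+$ we have $d^2(y_a,\omega^*)=1+4\varepsilon^2+\frac94\varepsilon^2$ and $d^2(y'_a,\omega^*)=1+9\varepsilon^2+\frac94\varepsilon^2$, while $F(o)=1+9\varepsilon^2$. So equality holds at $\omega^*$. The two models thus have means $\frac\varepsilon2e_+$ and $\frac\varepsilon2e_-$, which are at distance $\varepsilon/\sqrt2$.

### C. The subsample means

Two independent labels agree in more than $q/2$ positions with probability at most $2^qD^{-q/2}\le n^{-2}$. So with probability at least $1/2$, no two of the $n$ sampled labels do. We show that on this event $Rb(S)=b(S)$ whenever $2\le|S|\le k$.

Let $\omega=b(S)$, and let $\bar z$ be the average of the $z_a$ over the labels in $S$. It is also their Fréchet mean, since they lie in one orthant. Each response is within $4\varepsilon$ of its $z_a$, so (F2) gives $\|\omega-\bar z\|\le4\varepsilon$. For a label $a$ in $S$, the vector of each other label has squared norm at least $1/2$ outside $a$. As all entries are nonnegative,
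$$\varrho_a(\bar z)^2\ge\frac{|S|-1}{2|S|^2}\ge\frac1{4k}=(16\varepsilon)^2 .$$
Hence, for every label $a$ in $S$,
$$\varrho_a(\omega)\ge12\varepsilon\ge3\max\{\omega_+,\omega_-\}.\tag{15}$$

Deleting all clusters that occur in no response of $S$ is a 1-Lipschitz map that fixes these responses. By uniqueness, it fixes $\omega$. By (15), $\omega$ has a cherry incompatible with $g_a$ and $h_a$, for each label $a$ in $S$. So $\omega$ is supported on cherries, and so is $R\omega$. Both satisfy (15).

For any tree $\omega$ supported on cherries and satisfying (15), we claim that
$$d^2(y_a',\omega)=\|\omega|_a-z_a\|^2+\Big(\sqrt{\varrho_a^2+\omega_+^2+\omega_-^2}+\sqrt{10}\,\varepsilon\Big)^2,\tag{16}$$
where $\omega|_a$ is the restriction to the cherries in $a$. For the upper bound, shrink the cherries outside $a$ to zero and then grow $g_a$ and $h_a$, while moving the cherries in $a$ at constant speed.

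For the lower bound, use the 1-Lipschitz map
$$\omega\mapsto\big(\omega|_a,\ \omega_{g_a}-r_a,\ \omega_+-\omega_{h_a}\big)$$
on the whole tree space. Its last two coordinates are never both negative. They equal $(-r_a,\omega_+)$ at $\omega$ and $(3\varepsilon,-\varepsilon)$ at $y_a'$. Since $r_a\ge3\omega_+$, these two points subtend an angle of at least $\pi$ in the plane with its open negative quadrant removed. The shortest path between them in that region passes through the origin. This proves (16).

The right side of (16) is symmetric in $\omega_+$ and $\omega_-$, and so is $d(y_a,\omega)=\|y_a-\omega\|$. The empirical Fréchet function of $S$ therefore takes the same value at $b(S)$ and at $Rb(S)$. Uniqueness gives $Rb(S)=b(S)$.

Finally, run any method in $\mathcal E(M,k)$ on $(X_i,Y_i)$ and on $(X_i,RY_i)$ with the same seed. With probability at least $1/2$, the records and all leaf predictions coincide, and so do the outputs. The targets are at distance $\varepsilon/\sqrt2$. Hence the average of the two risks is at least $\operatorname{vol}(B)\,\varepsilon^2/16=c/k$. □
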